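\documentclass[12pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1.1in]{geometry}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{\textbf{Design-Based Identification for Causal Panel Data Models with Feedback: A Sharp Threshold}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study short panels in which treatment responds both to an unobserved unit effect and to a time-varying confounder, such as the lagged outcome, that is itself affected by earlier treatment. Assignment follows a logit model and outcomes are unrestricted. We show that a finite panel identifies a positively weighted average effect in every population if and only if the effect of treatment on the confounder lasts at most two periods. In that case explicit weights recover the distribution of potential outcomes under every treatment sequence of a given length, in one common reweighted population. With three periods, even the sign of a constant effect can be unidentified at any panel length, although valid moment conditions still exist. We also treat unknown assignment parameters and give a doubly robust estimand.
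\end{abstract}

\noindent\textbf{Keywords}: fixed effects, feedback, time-varying confounding, marginal structural models, double robustness.

\section{Introduction}

Two kinds of confounding are common in panel data. Units differ in permanent ways that we do not observe. They also select into treatment in response to recent events, as when workers enter training after a fall in earnings \citep{ashenfelter}. A standard assignment model with both features is
\begin{equation}\label{eq:intro}
W_{it}=1\{\alpha_i+h_t(X_{it})\ge \nu_{it}\}.
\end{equation}
Here $W_{it}$ is the treatment, $\alpha_i$ is an unobserved unit effect, and $\nu_{it}$ is an independent logistic shock. The confounder $X_{it}$ may include past outcomes and may respond to past treatments. We call this response feedback.

Either feature alone is manageable. Without $\alpha_i$, one can weight by inverse treatment probabilities \citep{rhb}. Without feedback, \citet{ai} show that one can condition on a sufficient statistic for $\alpha_i$. This identifies a convex combination of treatment effects with a fixed number of periods and no model for the outcomes. With both features, the treatment probabilities are unknown, and conditioning on later treatments amounts to selecting on the outcome. Researchers with short panels are therefore usually asked to choose which kind of confounding to address \citep[][Chapter 5]{ap}.

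This paper determines when model (\ref{eq:intro}) makes that choice unnecessary. The answer depends on the \emph{memory} $L$ of the confounder, the number of past treatments that can causally affect $X_{it}$. Memory does not restrict serial correlation. If treatment responds to the lagged outcome and effects are contemporaneous, then $L=1$, however persistent the outcome is.

Our first contribution is an identification result for $L\le 2$. For any horizon $H$ we construct observable weights $\gamma(w)$, one for each treatment sequence $w\in\{0,1\}^H$, such that
\begin{equation}\label{eq:intro2}
\E[\gamma(w)\,Y_{iH}]=\E[\omega_i\,Y_{iH}(w)],\qquad \omega_i>0 .
\end{equation}
The latent weight $\omega_i$ is the same for all sequences. Every normalized contrast is therefore a convex combination of individual causal effects, contemporaneous or dynamic, and every unit is represented. The construction uses at most $7H+1$ periods. Three periods are enough when $L=H=1$.

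Our second contribution is the converse. Suppose $L\ge3$, the confounder is binary, and $h_t$ is known. At every panel length there is a distribution of the data that is consistent with positive, zero and negative constant effects. No procedure, linear or not, can then be guaranteed to return a convex combination of effects. The cause is not an absence of moment conditions. We show that (\ref{eq:intro2}) can be achieved for every finite $L$ if $\omega_i$ may change sign. It is positivity that fails at $L=3$.

The method neither estimates $\alpha_i$ nor conditions it away. Up to a common factor, an inverse probability weight is a polynomial in $e^{\alpha_i}$ with observed coefficients. We use later treatment decisions to estimate that polynomial without bias, again up to a common factor. The last two periods can do this for quadratics, and the degree can be raised once it has reached $L$. This is the source of the threshold.

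\section{Literature}

We take from \citet{ai} the design-based approach and the goal of a convex combination of effects. Their latent unconfoundedness assumption excludes feedback from outcomes to treatment. The methods of \citet{robins} and \citet{rhb} allow feedback but exclude unobserved confounders, and \citet{imaikim} discuss the tension between the two. The closest causal work is \citet{by}, who put fixed effects in the propensity score of a marginal structural model. They obtain unweighted average effects, but need the number of periods to grow in proportion to the number of units.

In the literature on binary panels, \citet{bdg23} show that with unrestricted heterogeneous feedback the logit model has no nonzero moment functions at any panel length. \citet{bdg25} characterize feedback-robust moments in general models, and \citet{b25} surveys the area. \citet{pb} and \citet{shin} recover slope coefficients under specific models for the law of the covariate. We restrict only how long causal effects on the covariate last, and we study causal effects of the binary variable.

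Our weights are instances of functional differencing \citep{b12}. The three-period weight in Section \ref{sec:example} is algebraically a moment function of \citet{kitazawa} and \citet{hw}, and its main ingredient is a rescaled transition function of \citet{dano}. Those authors assume strictly exogenous covariates. What we add in that section is its validity under feedback and its causal interpretation. Using later treatments to learn about a confounder is also related to the proxy methods of \citet{miao}. Our converse passes from moment functions to observational equivalence by linear duality, as in \citet{chamberlain} and \citet{bdg23}. It needs a different main step, because here nonzero moment functions exist.

\section{Setup}

We observe a random sample of units over a fixed number of periods $t=1,\dots,T$, and drop the unit index. Write $w^t=(w_1,\dots,w_t)\in\{0,1\}^t$, let $|w|$ be the number of ones in $w$, and set $w_s=0$ for $s\le0$. A unit has potential confounders $X_t(w^{t-1})$ and integrable potential outcomes $Y_t(w^t)$. In period $t$ we observe, in order, $X_t=X_t(W^{t-1})$, $W_t$, and $Y_t=Y_t(W^t)$.

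The latent variable $U$ collects the unit effect $\alpha\in\mathbb R$, any baseline variables, and all potential confounders and outcomes. Its distribution is unrestricted apart from Assumption \ref{as:memory}.

\begin{assumption}[Assignment]\label{as:logit}
For bounded functions $h_1,\dots,h_T$,
\[
\Pr(W_t=1\mid U,W^{t-1})=\frac{\exp(\alpha+h_t(X_t))}{1+\exp(\alpha+h_t(X_t))}.
\]
\end{assumption}

\begin{assumption}[Memory $L$]\label{as:memory}
$X_t(w^{t-1})$ depends on $w^{t-1}$ only through $(w_{t-L},\dots,w_{t-1})$.
\end{assumption}

For example, let $X_t=(W_{t-1},Y_{t-1})$. Under the no-dynamics assumption of \citet{ai}, $L=1$. If effects carry over for one period, $L=2$. Outcomes that do not enter $X_t$ may depend on the entire treatment history.

We treat the index $h_t$ as known until Section \ref{sec:index}. Define
\[
z=e^{\alpha},\qquad d_t=\exp(-h_t(X_t)),\qquad V_t=(1-W_t)/d_t .
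\]
Both $d_t$ and $V_t$ are observed, and Assumption \ref{as:logit} gives
\begin{equation}\label{eq:basic}
\E[W_t\mid U,W^{t-1}]=\frac{z}{z+d_t},\qquad \E[V_t\mid U,W^{t-1}]=\frac{1}{z+d_t}.
\end{equation}
Let $d_t^0$ be the value of $d_t$ for a unit that has never been treated. It is a function of $U$. We say that a unit is \emph{reset at $s$} if $W_{s-L}=\dots=W_{s-1}=0$. In that case $d_s=d_s^0$.

The \emph{node} of a treatment path $w$ in period $t$ is $v_t(w)=(t,w_{t-L},\dots,w_{t-1})$. A unit's \emph{type} $u$ consists of $\alpha$ and the value of its potential confounder at each node. The distribution of $(W^T,X^T)$ given $U$ depends only on the type.

\section{Identification with Feedback: An Example}\label{sec:example}

Suppose treatment has no effect and $Y_0,Y_1,Y_2$ are independent fair coin flips. Let the probability of treatment be $2/3$ after $Y_{t-1}=0$ and $1/3$ after $Y_{t-1}=1$. Then $W_1$ and $W_2$ are also independent fair coin flips, so the design looks like an experiment. Yet the mean of $Y_1$ is $2/3$ on the path $(1,0)$ and $1/3$ on the path $(0,1)$. Comparisons between units with the same number of treated periods are biased, and the two-way fixed effect estimand for periods 1 and 2 is $1/6$.

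A third period solves the problem. Define
\begin{equation}\label{eq:three}
A=V_2(W_3+d_2V_3),\qquad \gamma_1=W_1A,\qquad \gamma_0=V_1(1-d_3A).
\end{equation}
Table \ref{tab:weights} lists the resulting weights on $Y_1$.

\begin{table}[t]
\centering
\caption{Weights that remain valid under feedback}\label{tab:weights}
\medskip
\begin{tabular}{cccc}
\hline
$(W_1,W_2,W_3)$ & $\gamma_1-\gamma_0$ & $(W_1,W_2,W_3)$ & $\gamma_1-\gamma_0$\\
\hline
$(1,0,0)$ & $1/d_3$ & $(0,0,0)$ & $0$\\
$(1,0,1)$ & $1/d_2$ & $(0,0,1)$ & $(d_3/d_2-1)/d_1$\\
$(1,1,\cdot)$ & $0$ & $(0,1,\cdot)$ & $-1/d_1$\\
\hline
\end{tabular}
\end{table}

\begin{prop}\label{pr:three}
Suppose Assumptions \ref{as:logit} and \ref{as:memory} hold with $L=1$. Then $\E[\gamma_1\mid U]=\E[\gamma_0\mid U]=\omega$, where $\omega=z/\{(z+d_1)(z+d_3^0)\}>0$, and
\[
\frac{\E[(\gamma_1-\gamma_0)Y_1]}{\E[\gamma_1]}=\frac{\E[\omega\,(Y_1(1)-Y_1(0))]}{\E[\omega]}.
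\]
\end{prop}

The first treatment changes $d_2$, and with it the probability of the second treatment. The third period contributes a factor $z+d_2$ that cancels this change exactly.

\section{Identification with Feedback: The General Case}

\subsection{Short Memory}

Let $q(\zeta)=\sum_jq_j\zeta^j$ denote a polynomial. A \emph{probe of degree $n$ starting at $s$} is a linear map $q\mapsto\Gamma[q]$, from polynomials of degree at most $n$ to bounded functions of $(W_t,d_t)_{s\le t\le T}$, such that
\begin{equation}\label{eq:probe}
\E\bigl[\Gamma[q]\mid U,W^{s-1}\bigr]=q(z)\,K\qquad\text{whenever the unit is reset at $s$.}
\end{equation}
The \emph{scale} $K$ is a function of $U$ alone. By linearity, (\ref{eq:probe}) also holds when the coefficients of $q$ depend on earlier observations.

The last two periods provide a probe of degree two:
\begin{equation}\label{eq:base}
\Gamma[q]=q_2W_{T-1}+V_{T-1}\bigl\{(q_1-q_2d_T)W_T+q_0V_T\bigr\}.
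\end{equation}
To raise the degree, define for the block of periods $s,\dots,s+L$
\[
\bar V_s=\prod_{l=1}^LV_{s+l},\qquad Q_s(\zeta)=\prod_{l=1}^L(\zeta+d_{s+l}).
\]
If $\Gamma$ is a probe of degree $n\ge L$ starting at $s+L+1$, then
\begin{equation}\label{eq:step}
\Gamma^+[q]=\bar V_s\Bigl\{V_s\,\Gamma\bigl[q-q_{n+1}\zeta^{n+1-L}Q_s\bigr]+q_{n+1}W_s\,\Gamma\bigl[\zeta^{n-L}Q_s\bigr]\Bigr\}
\end{equation}
is a probe of degree $n+1$ starting at $s$. Both claims are proved in the Appendix. When $L\le2$ we can start from (\ref{eq:base}) and reach any degree.

Finally, take a probe of degree at least $2H+L-1$ starting at $H+L+1$. For $w\in\{0,1\}^H$ set
\begin{equation}\label{eq:weights}
\gamma(w)=\Bigl(\prod_{t\le H:\,w_t=1}W_t\Bigr)\Bigl(\prod_{t\le H:\,w_t=0}V_t\Bigr)\,\bar V_H\;
\Gamma\Bigl[\zeta^{H-|w|}\prod_{t=2}^{H+L}(\zeta+d_t)\Bigr].
\end{equation}
Write $O=(X_t,Y_t)_{t\le H}$, and let $O(w)$ be its potential value under $w$.

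\begin{theorem}\label{th:short}
Suppose Assumptions \ref{as:logit} and \ref{as:memory} hold with $L\in\{1,2\}$, and fix $H\ge1$. Let $T=5H-1$ if $L=1$ and $T=7H+1$ if $L=2$. The weights defined by (\ref{eq:base})--(\ref{eq:weights}) satisfy, for every $w\in\{0,1\}^H$,
\[
\E[\gamma(w)\mid U]=\omega\equiv\frac{z^H}{(z+d_1)\prod_{t=H+L+1}^T(z+d_t^0)}>0 .
\]
Consequently, for every $\varphi$ such that $\varphi(O(w))$ is integrable,
\begin{equation}\label{eq:estimand}
\frac{\E[\gamma(w)\,\varphi(O)]}{\E[\gamma(w)]}=\frac{\E[\omega\,\varphi(O(w))]}{\E[\omega]} .
\end{equation}
\end{theorem}

The data thus reveal everything that we would learn by randomizing $H$ periods of treatment in the population reweighted by $\omega$. This includes lagged effects, quantile effects, and the value of any rule that assigns treatment from past observations. As in \citet{ai}, the reweighting is part of the estimand. Here it favors units that are likely to have long untreated spells. We do not claim that these values of $T$ are the smallest possible.

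\subsection{Long Memory}

The converse holds in a simple version of the model. Let $X_t\in\{0,1\}$ and $h_t(x)=\beta x$, with $\beta\ne0$ known. Let $\cU$ be the set of all types with memory $L$ and with $\alpha$ in a given finite set $\cA$ of more than $2T$ points. Outcomes have no dynamics, so we write them as $Y_t(0)$ and $Y_t(1)$. A \emph{population} is a joint distribution of types in $\cU$ and potential outcomes, with treatment generated by Assumption \ref{as:logit}.

\begin{theorem}\label{th:long}
Let $L\ge3$ and let $T$ be any positive integer.
\begin{enumerate}
\item[(a)] There are a distribution of $(W^T,X^T,Y^T)$ and an $\epsilon>0$ with the following property. For every $\tau\in[-\epsilon,\epsilon]$, the distribution is generated by a population in which $Y_t(1)-Y_t(0)=\tau$ for all units and periods.
\item[(b)] Let outcomes be binary. Take any population that, for each $u\in\cU$ and $y\in\{0,1\}^T$, has a positive mass of units of type $u$ with $Y_t(0)=Y_t(1)=y_t$ for all $t$. Then two other populations have the same distribution of observables and the same distribution of types. In one, $\E[Y_t(1)-Y_t(0)\mid u]$ is strictly larger for every $u$ and $t$. In the other it is strictly smaller for every $u$ and $t$.
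\end{enumerate}
\end{theorem}

By part (a), no functional of the observed distribution always lies in the convex hull of the individual effects, or even always has their sign. Part (b) shows that the failure is not confined to special distributions. In any population with full support, no average effect with nonnegative type- and period-specific weights is point identified. Theorems \ref{th:short} and \ref{th:long} together place the boundary exactly at $L=2$.

The proof studies functions $g(W^T,X^T)$ with mean zero for every type. The dependence of $g$ on the last period is summarized by a quadratic in $z$. When the index is constant over time, a memory of three forces this quadratic to have a triple root, so it vanishes. Induction on $T$ then gives $\E[g\mid W^T]=0$ when the confounders are independent coin flips. Such functions cannot detect a dependence of outcomes on the treatment path.

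\begin{remark}
In Theorem \ref{th:long} the outcome and the confounder are distinct variables, as in the usual setting of time-varying confounding. Models that restrict the potential confounders further may identify more. The theorem also concerns exact identification only. The constant $\epsilon$ depends on $T$ and may be small, so informative bounds and large-$T$ methods remain possible.
\end{remark}

\subsection{Signed Weights}

Some information survives beyond the threshold.

\begin{theorem}\label{th:signed}
Suppose Assumptions \ref{as:logit} and \ref{as:memory} hold for some finite $L\ge1$, and each $h_t$ takes at least two values. For every $H$ there are a finite $T$ and weights of the form (\ref{eq:weights}) such that $\E[\gamma(w)\mid U]$ is the same for all $w\in\{0,1\}^H$ and is not identically zero as a function of the type.
\end{theorem}

Formula (\ref{eq:estimand}) then holds whenever the observable quantity $\E[\gamma(w)]$ is nonzero, but $\omega$ may take both signs. This is enough to identify constant effects in those populations. There are therefore three regimes. Positive weights exist when $L\le2$. Only signed weights are available in general when $3\le L<\infty$. With unrestricted memory there are no moment functions at all \citep{bdg23}.

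\section{Double Robustness}

The weights can be combined with a two-way model for the outcomes, in the sense of \citet{ai}. Suppose we observe a pre-treatment outcome $Y_0$. Compute $\gamma_1$ and $\gamma_0$ from (\ref{eq:three}) using any bounded working index, and suppose their means are nonzero. Define
\[
\tau^{\rm dr}=\E\Bigl[\Bigl(\frac{\gamma_1}{\E[\gamma_1]}-\frac{\gamma_0}{\E[\gamma_0]}\Bigr)(Y_1-Y_0)\Bigr].
\]

\begin{prop}\label{pr:dr}
Suppose that either (i) Assumptions \ref{as:logit} and \ref{as:memory} hold with $L=1$ and the working index is correct, or (ii) $\E[Y_1(0)-Y_0\mid W^3,X^3]$ is constant. Then $\tau^{\rm dr}=\E[\gamma_1(Y_1(1)-Y_1(0))]/\E[\gamma_1]$, which is a convex combination of treatment effects.
\end{prop}

Condition (ii) is parallel trends given the confounder path. It is suited to confounders other than the lagged outcome. Selection on the lagged outcome is covered by (i).

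\section{Unknown Index and Inference}\label{sec:index}

Now let $h_t(x)=\theta_t+h(x)$, where the time effects $\theta_t$ and the function $h$ are unknown. A \emph{candidate} $\tilde h_t=\tilde\theta_t+\tilde h$ gives weights $\tilde\gamma(w)$ through (\ref{eq:base})--(\ref{eq:weights}). For any observed baseline variable $Z$, the true index solves
\begin{equation}\label{eq:moments}
\E[\tilde\gamma(w)-\tilde\gamma(w')\mid Z]=0\qquad\text{for all }w,w'\in\{0,1\}^H .
\end{equation}
No exclusion restriction is involved, because $Z$ is part of $U$.

\begin{assumption}[Support]\label{as:support}
The confounder takes values in a finite set $\cX$. The set of types is $\cA\times\prod_v\cX_v$, where $\cA$ is finite with more than $2^LT$ points and $\cX_v\subseteq\cX$ is the range of the confounder at node $v$. The function $h$ is nonconstant on each $\cX_v$, and $\cX_v=\cX$ in period 1. The variable $Z$ takes $M>T+|\cX|$ values.
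\end{assumption}

The sets $\cX_v$ allow the confounder to include the lagged treatment.

\begin{theorem}\label{th:index}
Suppose the conditions of Theorem \ref{th:short} and Assumption \ref{as:support} hold. Outside a Lebesgue-null set of conditional distributions of the type given $Z$, every solution of (\ref{eq:moments}) has $\tilde h-h$ constant and $\E[\tilde\gamma(w)\mid U]=\kappa\,\omega$ for a constant $\kappa>0$. Hence (\ref{eq:estimand}) is identified without knowledge of the index.
\end{theorem}

Estimation involves no incidental parameters. With a known index, the sample analog of (\ref{eq:estimand}) is a ratio of means with bounded weights. It is $\sqrt N$-consistent and asymptotically normal whenever $\varphi(O)$ has finite variance. With an unknown index, (\ref{eq:estimand}) and (\ref{eq:moments}) form a finite system of moment conditions. One can use GMM under its usual rank conditions, or the identification-robust tests of \citet{sw}. The weights rely on long untreated spells, so precision is likely to be poor for large $H$.

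\section{Conclusion}

A logit assignment model can remove permanent unobserved confounding and feedback together, in a short panel and with no model for the outcomes. It delivers positively weighted effects in every population exactly when treatment affects the confounder for at most two periods. Researchers should therefore ask how long treatment continues to influence the variables that drive selection. The corresponding boundary for other link functions, and the efficient choice of weights, remain open.

\begin{thebibliography}{99}
\small
\bibitem[Angrist and Pischke(2009)]{ap} Angrist, J. D. and J.-S. Pischke (2009). \emph{Mostly Harmless Econometrics}. Princeton University Press.
\bibitem[Arkhangelsky and Imbens(2019)]{ai} Arkhangelsky, D. and G. W. Imbens (2019). Double-robust identification for causal panel data models. arXiv:1909.09412.
\bibitem[Ashenfelter(1978)]{ashenfelter} Ashenfelter, O. (1978). Estimating the effect of training programs on earnings. \emph{Review of Economics and Statistics} 60, 47--57.
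\bibitem[Blackwell and Yamauchi(2021)]{by} Blackwell, M. and S. Yamauchi (2021). Adjusting for unmeasured confounding in marginal structural models with propensity-score fixed effects. arXiv:2105.03478.
\bibitem[Bonhomme(2012)]{b12} Bonhomme, S. (2012). Functional differencing. \emph{Econometrica} 80, 1337--1385.
\bibitem[Bonhomme(2025)]{b25} Bonhomme, S. (2025). Back to feedback: Dynamics and heterogeneity in panel data. arXiv:2512.17576.
\bibitem[Bonhomme et~al.(2023)]{bdg23} Bonhomme, S., K. Dano, and B. S. Graham (2023). Identification in a binary choice panel data model with a predetermined covariate. arXiv:2301.05733.
\bibitem[Bonhomme et~al.(2025)]{bdg25} Bonhomme, S., K. Dano, and B. S. Graham (2025). Moment restrictions for nonlinear panel data models with feedback. arXiv:2506.12569.
\bibitem[Chamberlain(2010)]{chamberlain} Chamberlain, G. (2010). Binary response models for panel data: Identification and information. \emph{Econometrica} 78, 159--168.
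\bibitem[Dano(2023)]{dano} Dano, K. (2023). Transition probabilities and moment restrictions in dynamic fixed effects logit models. arXiv:2303.00083.
\bibitem[Honor\'e and Weidner(2020)]{hw} Honor\'e, B. E. and M. Weidner (2020). Moment conditions for dynamic panel logit models with fixed effects. arXiv:2005.05942.
\bibitem[Imai and Kim(2019)]{imaikim} Imai, K. and I. S. Kim (2019). When should we use unit fixed effects regression models for causal inference with longitudinal data? \emph{American Journal of Political Science} 63, 467--490.
\bibitem[Kitazawa(2022)]{kitazawa} Kitazawa, Y. (2022). Transformations and moment conditions for dynamic fixed effects logit models. \emph{Journal of Econometrics} 229, 350--362.
\bibitem[Miao et~al.(2018)]{miao} Miao, W., Z. Geng, and E. J. Tchetgen Tchetgen (2018). Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika} 105, 987--993.
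\bibitem[Pigini and Bartolucci(2022)]{pb} Pigini, C. and F. Bartolucci (2022). Conditional inference for binary panel data models with predetermined covariates. \emph{Econometrics and Statistics} 23, 83--104.
\bibitem[Robins(1986)]{robins} Robins, J. M. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. \emph{Mathematical Modelling} 7, 1393--1512.
\bibitem[Robins et~al.(2000)]{rhb} Robins, J. M., M. A. Hern\'an, and B. Brumback (2000). Marginal structural models and causal inference in epidemiology. \emph{Epidemiology} 11, 550--560.
\bibitem[Shin(2025)]{shin} Shin, S. (2025). Sufficient statistics for Markovian feedback processes and unobserved heterogeneity in dynamic panel logit models. arXiv:2511.02816.
\bibitem[Stock and Wright(2000)]{sw} Stock, J. H. and J. H. Wright (2000). GMM with weak identification. \emph{Econometrica} 68, 1055--1096.
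\end{thebibliography}

\appendix
\section{Appendix}

We use one fact repeatedly. A product with one factor, $W_t$ or $V_t$, for each of several consecutive periods is nonzero on a single treatment path. Given $U$ and the earlier treatments, the values of $d_t$ on that path are fixed. The conditional mean of the product is then the product of the corresponding ratios in (\ref{eq:basic}), evaluated on that path.

\subsection{Propositions}

\begin{proof}[Proof of Proposition \ref{pr:three}]
If $A\neq0$ then $W_2=0$, so $d_3=d_3^0$. Hence
\[
\E[A\mid U,W_1]=\frac1{z+d_2}\cdot\frac{z+d_2}{z+d_3^0}=\frac1{z+d_3^0},\qquad
\E[1-d_3A\mid U,W_1]=\frac z{z+d_3^0}.
\]
Neither expression depends on $W_1$, so (\ref{eq:basic}) gives $\E[\gamma_1\mid U]=\E[\gamma_0\mid U]=\omega$. Finally, $\gamma_wY_1=\gamma_wY_1(w)$ for $w=0,1$, and $Y_1(w)$ is a function of $U$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:dr}]
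Let $m=\gamma_1/\E[\gamma_1]-\gamma_0/\E[\gamma_0]$. Since $mW_1=\gamma_1/\E[\gamma_1]\ge0$, it is enough to show that $\E[m(Y_1(0)-Y_0)]=0$. Under (i) this holds because $\E[m\mid U]=0$. Under (ii) it holds because $m$ is a function of $(W^3,X^3)$ with mean zero.
\end{proof}

\subsection{Lemmas}

The first three lemmas maintain Assumptions \ref{as:logit} and \ref{as:memory}, with any $L\geq1$.

\begin{lemma}\label{lem:base}
Formula (\ref{eq:base}) defines a probe of degree two starting at $T-1$, with scale $1/\{(z+d^0_{T-1})(z+d_T^0)\}$.
\end{lemma}
\begin{proof}
For a unit reset at $T-1$ we have $d_{T-1}=d_{T-1}^0$, and $d_T=d_T^0$ whenever $V_{T-1}\ne0$. The conditional mean is therefore
\[
\frac{q_2z(z+d_T^0)+(q_1-q_2d_T^0)z+q_0}{(z+d_{T-1}^0)(z+d_T^0)},
\]
and the numerator equals $q(z)$.
\end{proof}

For a unit reset at $s$, let $Q_s^0$ and $Q_s^1$ be the values of $Q_s$ when $(W_s,\dots,W_{s+L})$ equals $(0,0,\dots,0)$ and $(1,0,\dots,0)$, respectively. Both are monic of degree $L$ and are functions of $U$. Both paths leave the unit reset at $s+L+1$.

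\begin{lemma}\label{lem:step}
Let $\Gamma$ be a probe of degree $n\ge L$ starting at $s+L+1$, with scale $K$. Then (\ref{eq:step}) defines a probe of degree $n+1$ starting at $s$, with scale $K/\prod_{l=0}^L(z+d^0_{s+l})$.
\end{lemma}
\begin{proof}
Because $Q_s$ is monic and $n\ge L$, both arguments of $\Gamma$ in (\ref{eq:step}) are polynomials of degree at most $n$. For a unit reset at $s$, the two terms have conditional means
\[
\frac{q(z)-q_{n+1}z^{n+1-L}Q_s^0(z)}{(z+d_s^0)\,Q_s^0(z)}\,K
\qquad\text{and}\qquad
\frac{q_{n+1}\,z\cdot z^{n-L}Q_s^1(z)}{(z+d_s^0)\,Q_s^1(z)}\,K .
\]
Their sum is $q(z)K/\{(z+d_s^0)Q_s^0(z)\}$.
\end{proof}

\begin{lemma}\label{lem:weights}
If the probe in (\ref{eq:weights}) has scale $K$, then $\E[\gamma(w)\mid U]=z^HK/(z+d_1)$ for every $w\in\{0,1\}^H$.
\end{lemma}
\begin{proof}
The weight vanishes unless the first $H+L$ treatments are $(w,0,\dots,0)$, and this path resets the unit at $H+L+1$. The argument of $\Gamma$ has degree at most $2H+L-1$. With $d_t$ evaluated on this path,
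\[
\E[\gamma(w)\mid U]=\frac{z^{|w|}}{\prod_{t=1}^{H+L}(z+d_t)}\;z^{H-|w|}\prod_{t=2}^{H+L}(z+d_t)\;K=\frac{z^HK}{z+d_1}.\qedhere
\]
\end{proof}

The next lemma is the main step of the converse. Attach an indeterminate $\delta_v$ to each node $v$. A polynomial is multi-affine if it has degree at most one in each variable. Call a family $(G_w)_{w\in\{0,1\}^T}$ of real multi-affine polynomials in $T$ variables \emph{null} if
\begin{equation}\label{eq:null}
\sum_{w\in\{0,1\}^T}\frac{z^{|w|}\,G_w(\delta_{v_1(w)},\dots,\delta_{v_T(w)})}{\prod_{t=1}^T(z+\delta_{v_t(w)})}=0
\end{equation}
as a rational function of $z$ and the $\delta_v$.

\begin{lemma}\label{lem:null}
If $L\ge3$, every null family satisfies $G_w(\lambda,\dots,\lambda)=0$ for all $w$ and all real $\lambda$.
\end{lemma}
\begin{proof}
We use induction on $T$. For $T=1$, (\ref{eq:null}) says that $G_0+zG_1=0$, so both polynomials vanish.

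Let $T\ge2$, and write $w=(\pi,w_T)$ with $\pi\in\{0,1\}^{T-1}$. All $T$ nodes of $w$ are determined by $\pi$. Denote the arguments of $G_w$ by $\delta_1,\dots,\delta_T$, and write
\[
G_{\pi0}=a_\pi+b_\pi\delta_T,\qquad G_{\pi1}=c_\pi+f_\pi\delta_T,
\]
where $a_\pi,b_\pi,c_\pi,f_\pi$ are multi-affine in $\delta_1,\dots,\delta_{T-1}$. We show that all four vanish on the \emph{diagonal} $\delta_1=\dots=\delta_{T-1}=\lambda$.

\emph{Step 1: the last period.} Fix a period-$T$ node $v$. Multiply (\ref{eq:null}) by $z+\delta_v$ and set $\delta_v=-z$. This gives
\begin{equation}\label{eq:residue}
\sum_{\pi:\,v_T(\pi)=v}\frac{z^{|\pi|}\,\Phi_\pi}{\prod_{t<T}(z+\delta_{v_t(\pi)})}=0,
\qquad \Phi_\pi=a_\pi+(c_\pi-b_\pi)z-f_\pi z^2,
\end{equation}
with each $\Phi_\pi$ evaluated at the nodes of $\pi$. Since $\Phi_\pi$ is multi-affine in the $\delta_t$,
\[
\Phi_\pi=\sum_{J\subseteq\{1,\dots,T-1\}}\phi_{\pi J}(z)\prod_{t\in J}(z+\delta_t)
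\]
for polynomials $\phi_{\pi J}$. The variables $\xi_{v'}=1/(z+\delta_{v'})$ are algebraically independent over $\mathbb R(z)$, and (\ref{eq:residue}) becomes
\[
\sum_{\pi:\,v_T(\pi)=v}\ \sum_J z^{|\pi|}\phi_{\pi J}(z)\prod_{t<T,\ t\notin J}\xi_{v_t(\pi)}=0 .
\]

Each monomial in this sum determines $J$, the set of periods missing from it. If $|J|\le2$, it also determines $\pi$. To see this, take $s<T$. If $s+3\ge T$, then $w_s$ is recorded in $v$. Otherwise $w_s$ is recorded in the nodes of periods $s+1$, $s+2$ and $s+3$, and at least one of these appears in the monomial. Both cases use $L\ge3$.

A monomial with $|J|\le2$ therefore occurs only once, so $\phi_{\pi J}=0$. It follows that on the diagonal $\Phi_\pi$ is divisible by $(z+\lambda)^3$. Its degree in $z$ is at most two, so it is zero. Since $v$ was arbitrary,
\begin{equation}\label{eq:diag}
a_\pi=f_\pi=0\quad\text{and}\quad b_\pi=c_\pi\qquad\text{on the diagonal, for every }\pi .
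\end{equation}

\emph{Step 2: removing the last period.} Write $\pi=(\rho,w_{T-1})$. The first $T-1$ nodes are determined by $\rho$. In (\ref{eq:null}), let $\delta_v\to\infty$ at every period-$T$ node with $w_{T-1}=0$, and set $\delta_v=0$ at every period-$T$ node with $w_{T-1}=1$. The expression $z^{w_{T-1}}(G_{\pi0}+zG_{\pi1})/(z+\delta_T)$ becomes $b_{\rho0}+zf_{\rho0}$ in the first case and $a_{\rho1}+zc_{\rho1}$ in the second. Hence
\[
G'_{\rho0}=b_{\rho0}+a_{\rho1},\qquad G'_{\rho1}=f_{\rho0}+c_{\rho1}
\]
define a null family for $T-1$ periods. By induction it vanishes on the diagonal. Together with (\ref{eq:diag}), this gives $b_{\rho0}=c_{\rho1}=0$ there, and then $c_{\rho0}=b_{\rho1}=0$.
\end{proof}

In the setting of Theorem \ref{th:long}, let $p_u(w,x)$ be the probability that $(W^T,X^T)=(w,x)$ for type $u$. Let $\nu$ be the uniform distribution on $\cU$, and put $p^*=\sum_u\nu(u)p_u$.

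\begin{lemma}\label{lem:span}
If $L\ge3$, there are functions $\sigma_{w'}:\cU\to\mathbb R$, for $w'\in\{0,1\}^T$, such that $\sum_{w'}\sigma_{w'}=\nu$ and
\begin{equation}\label{eq:span}
\sum_u\sigma_{w'}(u)\,p_u(w,x)=1\{w=w'\}\,p^*(w,x)\qquad\text{for all }w,x .
\end{equation}
\end{lemma}
\begin{proof}
Let $g(w,x)$ be orthogonal to every $p_u$. Put $d(k)=e^{-\beta k}$, so that $d(0)\ne d(1)$. Let $G_w$ be the multi-affine polynomial with
\[
G_w(d(x_1),\dots,d(x_T))=g(w,x)\prod_td(x_t)^{1-w_t}\qquad\text{for all }x\in\{0,1\}^T .
\]
Orthogonality says that (\ref{eq:null}) holds whenever $\log z\in\cA$ and every $\delta_v$ is in $\{d(0),d(1)\}$.

For such $\delta_v$, multiplying the left side by $(z+d(0))^T(z+d(1))^T$ gives a polynomial in $z$ of degree at most $2T$. It has more than $2T$ roots, so (\ref{eq:null}) holds for all $z>0$. Next, multiplying the left side by $\prod_v(z+\delta_v)$ gives a multi-affine polynomial in the $\delta_v$. It vanishes on a product of two-point sets, so it vanishes identically. Thus $(G_w)$ is null.

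Under $\nu$ the potential confounders are independent fair coin flips, independent of $\alpha$. Fix $z$, and let $\kappa_0,\kappa_1$ be probabilities with $\kappa_k\propto1/(z+d(k))$. For each $w$, the contribution of this $z$ to $\sum_xg(w,x)p^*(w,x)$ is a multiple of
\[
\sum_xG_w(d(x_1),\dots,d(x_T))\prod_t\kappa_{x_t}=G_w(\lambda,\dots,\lambda),\qquad\lambda=\kappa_0d(0)+\kappa_1d(1).
\]
By Lemma \ref{lem:null} this is zero. The right side of (\ref{eq:span}) is therefore orthogonal to every such $g$, and so it lies in the linear span of the $p_u$. Choose $\sigma_{w'}$ accordingly for $w'\ne\zero$, and set $\sigma_{\zero}=\nu-\sum_{w'\ne\zero}\sigma_{w'}$. This last function also satisfies (\ref{eq:span}).
\end{proof}

\subsection{Theorems}

\begin{proof}[Proof of Theorem \ref{th:short}]
The probe in Lemma \ref{lem:base} has degree $2\ge L$. Applying Lemma \ref{lem:step} $2H+L-3$ times gives a probe of degree $2H+L-1$. It occupies the last $2+(L+1)(2H+L-3)$ periods, so for the stated $T$ it starts at $H+L+1$. Its scale is $K=\prod_{t>H+L}(z+d_t^0)^{-1}$. Lemma \ref{lem:weights} gives the formula for $\omega$. Finally, $\gamma(w)\varphi(O)=\gamma(w)\varphi(O(w))$, and $O(w)$ is a function of $U$. This proves (\ref{eq:estimand}).
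\end{proof}

\begin{proof}[Proof of Theorem \ref{th:long}]
(a) Let $\ell(y)=2^{-T}\exp(-\sum_t|y_t|)$, and take $p^*(w,x)\ell(y)$ as the density of the observables. For a given $\tau$ define
\[
m_\tau(u,y)=\sum_{w'}\sigma_{w'}(u)\,\ell(y+\tau w').
\]
Its integral over $y$ is $\nu(u)$. Moreover,
\[
m_\tau(u,y)/\ell(y)\ \ge\ \nu(u)-(e^{T|\tau|}-1)\sum_{w'}|\sigma_{w'}(u)| .
\]
Since $\cU$ is finite, there is an $\epsilon>0$ such that this is positive for all $u$ when $|\tau|\le\epsilon$. Let the type and $(Y_t(0))_{t\le T}$ have joint density $m_\tau$, and set $Y_t(1)=Y_t(0)+\tau$. By (\ref{eq:span}), the density of the observables is
\[
\sum_up_u(w,x)\,m_\tau(u,y-\tau w)=\sum_{w'}1\{w=w'\}\,p^*(w,x)\,\ell(y-\tau w+\tau w')=p^*(w,x)\,\ell(y).
\]

(b) For each $u$, add a mass $\epsilon\nu(u)$ of units of type $u$ with $Y_t(0)=0$ and $Y_t(1)=1$ for all $t$. For each $(u,y)$, subtract $\epsilon\sigma_y(u)$ from the mass of units of type $u$ with $Y_t(0)=Y_t(1)=y_t$ for all $t$. All masses remain nonnegative for small $\epsilon>0$.

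The distribution of types is unchanged, because $\sum_y\sigma_y=\nu$. The probability of observing $(w,x,y)$ changes by
\[
\epsilon\,1\{y=w\}\,p^*(w,x)-\epsilon\sum_u\sigma_y(u)p_u(w,x)=0 .
\]
The average effect for type $u$ rises by $\epsilon\nu(u)/\Pr(u)>0$ in every period. To lower it instead, add units with $Y_t(0)=1$ and $Y_t(1)=0$, and use $\sigma_{\one-y}$ in place of $\sigma_y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:signed}]
By Lemmas \ref{lem:step} and \ref{lem:weights}, it is enough to find a probe of degree $L+1$ whose scale is not identically zero. Divide the last $(L+1)^2$ periods into $L+1$ blocks of length $L+1$. For block $j$, starting at $s$, define the observed polynomial
\[
\hat R_j(\zeta)=\bar V_s\,(\zeta V_s-W_s)\,Q_s(\zeta).
\]
For a unit reset at $s$, its conditional mean is
\[
R_j(\zeta)=\frac1{z+d_s^0}\Bigl\{\zeta\,\frac{Q_s^0(\zeta)}{Q_s^0(z)}-z\,\frac{Q_s^1(\zeta)}{Q_s^1(z)}\Bigr\}.
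\]
This lies in the $(L+1)$-dimensional space $\mathcal N$ of polynomials of degree at most $L+1$ that vanish at $z$.

Identify polynomials with their coefficient vectors in $\mathbb R^{L+2}$, and set $\Gamma[q]=\det(q,\hat R_1,\dots,\hat R_{L+1})$. The determinant is multilinear, and $\hat R_j\ne0$ only if the unit is reset after block $j$. For a unit reset at the start of the first block, we can therefore take conditional expectations one block at a time, beginning with the last. The result is $\det(q,R_1,\dots,R_{L+1})$. Since $q-q(z)$ also lies in $\mathcal N$, this equals $q(z)K$ with $K=\det(1,R_1,\dots,R_{L+1})$.

It remains to show that $K\ne0$ for some type. Fix $z$. Each linear factor of $Q_s^1$ can take two values, so the possible $Q_s^1$ span the polynomials of degree at most $L$. With the other nodes held fixed, differences between possible values of $R_j$ then span the elements of $\mathcal N$ of degree at most $L$. Since $R_j$ has degree exactly $L+1$, its possible values span $\mathcal N$. Different blocks involve different nodes, so we can choose $R_1,\dots,R_{L+1}$ to be a basis of $\mathcal N$. Then $K\ne0$.
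\end{proof}

\begin{proof}[Proof of Theorem \ref{th:index}]
Call a candidate \emph{balanced} if, for every type $u$, the mean $\mu_w=\E[\tilde\gamma(w)\mid u]$ does not depend on $w$.

\emph{Step 1: outside a null set, every solution is balanced.} Parametrize candidates by the numbers $e^{\tilde\theta_t}$ and $e^{\tilde h(x)}$, a point in $(0,\infty)^D$ with $D=T+|\cX|$. Each $\mu_w$ is a rational function of this point. Let $k$ be the dimension of the simplex of distributions on types. For an unbalanced candidate, (\ref{eq:moments}) confines each of the $M$ conditional distributions to a set of dimension at most $k-1$. The pairs consisting of an unbalanced candidate and $M$ distributions that satisfy (\ref{eq:moments}) thus form a semialgebraic set of dimension at most $D+M(k-1)<Mk$. Its projection on the distributions has dimension below $Mk$ and is null.

\emph{Step 2: a balanced candidate has $\tilde h-h$ constant.} Fix the potential confounders. Multiplying $\mu_w$ by the product of $z+d$ over all nodes gives a polynomial in $z$ of degree at most $2^LT$. Balance on $\cA$ therefore extends to all $z>0$.

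Let $r_t=d_t/\tilde d_t$, so that $\tilde V_t=r_tV_t$. Let $B[q]$ be the mean of $\tilde\Gamma[q]$ given the type and a reset at $H+L+1$. The linear functional $B$ involves only $z$ and nodes after period $H+L$. With $d_t$, $\tilde d_t$ and $r_t$ evaluated on the path $(\one,0,\dots,0)$,
\[
\mu_{\one}=\frac{z^H\prod_{t=H+1}^{H+L}r_t}{z+d_1}\;C,\qquad
C=\frac{B\bigl[\prod_{t=2}^{H+L}(\zeta+\tilde d_t)\bigr]}{\prod_{t=2}^{H+L}(z+d_t)} .
\]
If the unit is untreated after period $H+L$, then (\ref{eq:base}) and (\ref{eq:step}) give $\tilde\Gamma[q]=q(0)\prod_{t>H+L}\tilde V_t$. This event has conditional probability tending to one as $z\to0$. Hence $\mu_{\one}>0$ for small $z$.

Now vary $X_1$ alone. The quantity $(z+d_1)\mu_{\one}$ does not change, while $(z+d_1)\mu_{\zero}$ is $r_1$ times a quantity that does not change. The two are equal, and nonzero for small $z$. So $r_1$ is constant on $\cX$. It follows that $\tilde h-h$ is constant and that each $r_t$ is a positive constant.

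\emph{Step 3: the common mean is $\kappa\omega$.} The paths $(\one,0,\dots,0)$ and $(\zero,0,\dots,0)$ have different nodes in periods $2,\dots,H+L$. Since $\mu_{\one}=\mu_{\zero}$, the ratio $C$ does not depend on the values $d_2,\dots,d_{H+L}$ along the first path. Each of these takes at least two values, so
\[
B\Bigl[\prod_{t=2}^{H+L}(\zeta+d_t/r_t)\Bigr]=C\prod_{t=2}^{H+L}(z+d_t)
\]
is an identity between multi-affine polynomials in $d_2,\dots,d_{H+L}$. Comparing the coefficients of their product gives $C=B[1]/\prod_{t=2}^{H+L}r_t$.

By (\ref{eq:base}) and (\ref{eq:step}), $\tilde\Gamma[1]=\prod_{t>H+L}\tilde V_t$. Hence $B[1]=\prod_{t>H+L}\{r_t/(z+d_t^0)\}$, and $\mu_w=\mu_{\one}=\kappa\omega$ for a constant $\kappa>0$. The constant cancels in (\ref{eq:estimand}). Any index that is consistent with the data solves (\ref{eq:moments}), so all such indices give the same estimand.
\end{proof}

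\end{document}
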